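# On the Complexity of Testing Conditional Independence with Missing Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional independence can often be refuted from incomplete data without any model of why the data are missing. We ask how much computation is needed to detect every observable violation of a fixed size. For a fixed statement over categorical variables with at most $k$ known values each, polynomially many records always suffice. Assume the randomized Gap Exponential Time Hypothesis, and let each side of the statement contain a substantive variable. We show that, at any sufficiently small fixed tolerance in total variation, the time required is $k^{O(1)}$, $k^{\Theta(\log k)}$ or $2^{k^{\Theta(1)}}$, and we give a syntactic rule that says which. The middle case already occurs for a marginal independence between two pairs of partially observed variables. The exponential case includes a statement that Mohan and Pearl classify as directly testable. The upper bounds are unconditional.

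## 1 Introduction

Mohan & Pearl (2014) call a conditional independence (CI) *testable* if some incomplete dataset refutes it. They give a syntactic criterion that guarantees testability. Their Theorem 3 goes further: for two binary variables, one of them partially observed, it gives explicit inequalities that test independence whatever the missingness process may be. One would like such a test for every CI, quick to compute and sensitive to every sizeable violation that the data can reveal. We study how far this is possible.

Later work has enlarged the supply of tests. Nabi & Bhattacharya (2023) test equality constraints in reweighted distributions. Berrett & Samworth (2023) characterize the detectable departures from missingness completely at random. Duarte et al. (2024) reduce discrete problems with missing data to polynomial programming. Simas et al. (2026) give likelihood-ratio tests against the full set of observable implications of a model, with optimal rates on a fixed state space. The last two methods are general, but they involve a global optimization that need not be convex.

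We show that no method avoids this cost. Call a partially observed variable *loose* in a statement if its missingness mechanism appears nowhere in the statement. Table 1 gives the time needed to test $X\perp\!\!\!\perp Y\mid Z$ as the number $k$ of categories grows.

| Condition | Example | Time |
|---|---|---|
| $Z$ has no partially observed variable, and $X$ or $Y$ has at most one loose variable | $X_1\perp\!\!\!\perp (Y_1,Y_2)$ | $k^{O(1)}$ |
| $Z$ has no partially observed variable, and $X$ and $Y$ each have at least two loose variables | $(X_1,X_2)\perp\!\!\!\perp (Y_1,Y_2)$ | $k^{\Theta(\log k)}$ |
| $Z$ has a partially observed variable, and $X$ and $Y$ each have a substantive variable | $X_1\perp\!\!\!\perp Y_1\mid Z_1$ | $2^{k^{\Theta(1)}}$ |

*Table 1: Cost of testing at a sufficiently small fixed tolerance. The lower bounds assume randomized Gap-ETH. All variables in the examples are partially observed.*

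The closest hardness result we know is due to Hannula et al. (2025). They show that it is NP-complete to decide whether the nulls in a database relation can be filled so that a relational independence $A\perp BC$ holds. That is an exact question about which tuples occur. The statistical problem of the same shape lies in the first row of Table 1. Verchand et al. (2026) study computational limits of high-dimensional estimation with missing data, whereas our number of variables is fixed.

Several of our tools are borrowed. The algorithm uses a linear program with exchangeable copies, rounded by conditioning (Barak et al., 2011; Brandão & Harrow, 2013; see also Navascués & Wolfe, 2020). Its quasi-polynomial analysis follows Brandão and Harrow. The matching lower bound uses birthday repetition of the clause/variable game (Aaronson et al., 2014), with blocks as in Babichenko et al. (2016) and hidden shifts in the spirit of Cai et al. (1992). The third row rests on the hardness of nonnegative rank (Jiang & Ravikumar, 1993; Vavasis, 2009), for which we make the reduction of Shitov (2017) robust to constant error.

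The main new steps are the two that locate the boundary between the first and second rows. One is an analysis showing that a constant number of copies suffices when a side has at most one loose variable. The other is a missingness process that enforces the rules of a two-prover game using four variables and a single independence.

Section 2 fixes the testing problem and Section 3 gives the algorithms. Sections 4 and 5 prove the two lower bounds. Section 6 assembles the classification and draws consequences for missingness graphs.

## 2 Preliminaries: Manifest Distributions and Tests

We follow the notation of Mohan & Pearl (2014). The *substantive* variables $V$ are divided into fully observed variables $V_o$ and partially observed variables $V_m$. Each member of $V_m$ has a binary *mechanism*, equal to 1 when its value is hidden, and $R$ is the set of mechanisms. A *record* displays $R$, $V_o$ and the unhidden members of $V_m$. We write "?" for a hidden value. An *underlying distribution* $Q$ of $(V,R)$ induces a *manifest distribution* $Q^*$ of records.

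Fix $V$ and a statement $S: X\perp\!\!\!\perp Y\mid Z$, where $X,Y,Z$ are disjoint subsets of $V\cup R$. Constants may depend on $V$ and $S$. Put $Z_m=Z\cap V_m$. Each substantive variable has a known alphabet with between 2 and $k$ values.

We call $Q$ *null* if it satisfies $S$. Nothing else is assumed about the missingness process. Total variation distance is

$$\|P-P'\|=\sum_\omega\big(P(\omega)-P'(\omega)\big)_+ .\tag{1}$$

For a manifest distribution $P$, let

$$d(P)=\min\{\|P-Q^*\| : Q\text{ null}\}.$$

The minimum exists by compactness. Thus $P$ refutes $S$ exactly when $d(P)>0$.

**Definition 1** ($\varepsilon$-test). *An $\varepsilon$-test of $S$ is a randomized algorithm that receives the alphabets and independent records drawn from $P$. It must accept with probability at least $2/3$ if $d(P)=0$, and reject with probability at least $2/3$ if $d(P)>\varepsilon$. Running time is measured in the worst case.*

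**Definition 2** (Loose variable). *A member of $V_m$ is loose if its mechanism is not in $X\cup Y\cup Z$.*

Call $P$ *$\pi$-mild* if it is strictly positive and incomplete records have probability less than $\pi$. Our lower bounds apply even to tests that need only work on $\pi$-mild distributions.

Positivity can be ignored when proving this. A test with bounded running time has an acceptance probability that is continuous in $P$. The conditions $d(P)>\varepsilon$ and $P(\text{incomplete})<\pi$ are open. Moreover, with $W$ denoting the variables of $V\cup R$ outside $S$, every null distribution has the form

$$Q(z)\,Q(x\mid z)\,Q(y\mid z)\,Q(w\mid x,y,z),\tag{2}$$

so it is a limit of strictly positive null distributions. A test that works on $\pi$-mild distributions therefore works whenever $P(\text{incomplete})<\pi$.

### 2.1 Complexity assumptions

We refer to the Boolean variables of a formula as *letters*. All algorithms may be randomized, with bounded error.

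The Exponential Time Hypothesis (ETH) says that, for some $c,C>0$, satisfiability of 3-CNF formulas with $n$ letters and at most $Cn$ clauses cannot be decided in time $O(2^{cn})$ (Impagliazzo et al., 2001). Gap-ETH says the same of distinguishing satisfiable formulas from those in which every assignment violates some fixed positive fraction of the clauses (Dinur, 2016; Manurangsi & Raghavendra, 2017).

Call a CNF formula *sparse* if it has three properties:

- Each clause has one, two or three literals, on distinct letters.
- Each letter occurs in one, two or three clauses.
- Two clauses share at most one letter.

Given a sparse formula with $m$ clauses, $\mathrm{Gap}(\gamma)$ asks whether it is satisfiable or every assignment violates at least $\gamma m$ clauses, under the promise that one of these holds.

**Lemma 1.** *For some $\gamma>0$, $\mathrm{Gap}(\gamma)$ is NP-hard and, under ETH, cannot be solved in time $2^{O(m^{1-\kappa})}$ for any $\kappa>0$. Under Gap-ETH, there are $\gamma,c>0$ for which it cannot be solved in time $O(2^{cm})$.*

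*Proof.* Dinur (2007) reduces 3-SAT of size $n$, in polynomial time, to 3-SAT of size $n(\log n)^{O(1)}$ with a constant gap. Papadimitriou & Yannakakis (1991) give a linear-size reduction that preserves satisfiability and a constant gap, after which each letter occurs at most $\Delta$ times for a constant $\Delta\ge3$. It remains to make such a formula sparse at linear cost.

Remove repeated literals and tautologies. Give each letter $\Delta$ copies, use a different copy for each occurrence, and join the copies by a cycle of implications. The result is sparse, and it is satisfiable if the original was. If an assignment violates $r$ of its clauses, the first copies violate at most $\Delta r$ original clauses. □

## 3 Tests that Detect Every Violation of a Fixed Size

### 3.1 A linear program for one stratum

Suppose that $Z_m=\emptyset$, so that every record displays $Z$. Suppose also that $P$ is concentrated on one value $z$. By (1), conditioning a null distribution on $Z=z$ cannot increase its manifest distance from $P$. So in this subsection all distributions are concentrated on $z$, and null means $X\perp\!\!\!\perp Y$.

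Introduce copies $Y^1,\dots,Y^t$ of $Y$. Consider distributions $\nu$ of $(X,Y,W,Y^1,\dots,Y^t)$ whose marginal on $(X,Y,Y^1,\dots,Y^t)$ is invariant under permutations of $Y,Y^1,\dots,Y^t$. Let $\mu_i$ be the conditional distribution of $(X,Y,W)$ given $Y^1,\dots,Y^i$. Define

$$\rho_t(P)=\min_\nu\ \mathbb E\,\|\mu_t^*-P\|.$$

Writing $\mathbf y$ for the values of the copies and $\omega$ for the record, the objective is $\frac12\sum_{\omega,\mathbf y}|\nu(\omega,\mathbf y)-P(\omega)\nu(\mathbf y)|$. Hence $\rho_t(P)$ is the value of a linear program of size $k^{O(t)}$.

**Lemma 2.** *Let $0<\delta<1$ and $N=2^{|R|+1}$. Then*

$$\rho_t(P)\le d(P)\le\rho_t(P)+2\delta$$

*in each of the following cases:*

1. *$t\ge |X|\,\delta^{-2}\ln k$;*
2. *$X$ contains at most one loose variable and $t\ge 8N^2\delta^{-5/2}$.*

*Proof.* Adjoining independent copies of $Y$ to a closest null distribution gives $\rho_t\le d$.

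For the other inequality, take an optimal $\nu$. Let $\Phi$ be a function of distributions of $X$ with values in $[0,L]$, and put

$$\Gamma(\mu)=\Phi(\mu_X)-\sum_y\mu(y)\,\Phi(\mu_{X\mid y}).$$

By the invariance of $\nu$,

$$\mathbb E\,\Gamma(\mu_i)=\mathbb E\,\Phi((\mu_i)_X)-\mathbb E\,\Phi((\mu_{i+1})_X).$$

These differences telescope. So for some $i<t$,

$$\mathbb E\,\Gamma(\mu_i)\le L/t,\qquad \mathbb E\,\|\mu_i^*-P\|\le\rho_t(P),\tag{3}$$

where the second inequality holds for every $i$ by convexity. Below, $\mu$ is any distribution of $(X,Y,W)$, with marginals $p=\mu_X$ and $q=\mu_Y$.

**Case 1.** Let $\Phi$ be entropy, so that $L=|X|\ln k$ and $\Gamma$ is mutual information. The distribution $p(x)q(y)\mu(w\mid x,y)$ is null. (Undefined conditionals may be chosen arbitrarily.) Pinsker's inequality gives

$$d(P)\le\|\mu^*-P\|+\sqrt{\Gamma(\mu)/2}.$$

Apply this to $\mu_i$, take expectations, and use (3) with Jensen's inequality.

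**Case 2.** Let $J=Y\cap R$. For a record $\omega$, let $E(\omega)$ be the set of values of $X$ that agree with what $\omega$ displays. Let $\mathcal E_j$ be the family of these sets over all records with $J=j$ and $Z=z$.

Once $x$, $j$ and $z$ are given, it is determined which coordinates of $X$ are displayed, apart from the loose one. Therefore *each $x$ lies in at most two members of $\mathcal E_j$, and these are nested*. In particular, $\sum_j\sum_{E\in\mathcal E_j}p(E)\le N$.

Let $\ell(j,E)$ be the probability under $P$ that $J=j$ and $E(\omega)=E$. Take

$$\Phi(p)=\sum_{j}\sum_{E\in\mathcal E_j}\sqrt{\ell(j,E)\,p(E)}.$$

By Cauchy–Schwarz, we may take $L=\sqrt N$. Put $D_E=\|\mu_{Y\mid X\in E}-q\|$, omitting sets with $p(E)=0$. The standard inequality $1-\sum_y\sqrt{q(y)q'(y)}\ge\frac12\|q-q'\|^2$ gives

$$\Gamma(\mu)=\sum_{j,E}\sqrt{\ell(j,E)p(E)}\Big(1-\sum_y\sqrt{q(y)\mu(y\mid E)}\Big)\ge\frac12\sum_{j,E}\sqrt{\ell(j,E)p(E)}\,D_E^2.$$

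Call a pair $(j,E)$, and any record that yields it, *rare* if $\ell(j,E)<\delta p(E)/N$, and *common* otherwise. Rare records have probability at most $\delta$ under $P$. For the common pairs,

$$\sum_{\text{common}}p(E)D_E^2\le2\Gamma(\mu)\sqrt{N/\delta},$$

so Cauchy–Schwarz gives

$$\Sigma:=\sum_{\text{common}}p(E)D_E\le\big(2N^{3/2}\delta^{-1/2}\,\Gamma(\mu)\big)^{1/2}.\tag{4}$$

For each $j$, partition the values of $X$ according to which common members of $\mathcal E_j$ contain them. Let $T$ be the class of $X$ in the partition for $j=J$.

By nesting, each class is obtained from a common set, or from the whole space, by removing the maximal common sets strictly inside it. The removed sets are disjoint. For fixed $j$, each common set appears at most twice in these descriptions.

Now $\mu(E,y)-p(E)q(y)$ is additive in $E$ and vanishes on the whole space. Half the sum of its absolute values over $y$ is $p(E)D_E$. It follows that the distributions of $(T,Y)$ under $\mu$ and under $p\otimes q$ are within $2\Sigma$.

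Let $Q$ draw $(X,Y)$ from $p\otimes q$ and then draw $W$ from $\mu(\cdot\mid T,Y)$. Then $Q$ is null, and the distributions of $(T,Y,W)$ under $Q$ and $\mu$ are within $2\Sigma$.

Let $\phi$ merge all rare records into one symbol and leave the others unchanged. Then $\phi(\omega)$ is a function of $(T,Y,W)$. Indeed, suppose that $(x,y,w)$ produces a common record $\omega$ and that $x'$ is in the same class as $x$. Then $x'\in E(\omega)$, so $(x',y,w)$ also produces $\omega$. Hence, by (1),

$$d(P)\le\|P-Q^*\|\le\delta+\|\phi P-\phi Q^*\|\le\delta+\|P-\mu^*\|+2\Sigma.$$

Apply this to $\mu_i$ and take expectations. By (3), (4) and Jensen's inequality,

$$d(P)\le\delta+\rho_t(P)+\big(8N^2\delta^{-1/2}/t\big)^{1/2}\le\rho_t(P)+2\delta.\qquad\square$$

### 3.2 The tests

**Theorem 1.** *For every fixed rational $\varepsilon\in(0,1)$, $S$ has an $\varepsilon$-test that uses $O(k^{|V|}/\varepsilon^2)$ records and runs in time*

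1. *$k^{O(\varepsilon^{-5/2})}$, if $Z_m=\emptyset$ and $X$ or $Y$ contains at most one loose variable;*
2. *$k^{O(\varepsilon^{-2}\log k)}$, if $Z_m=\emptyset$;*
3. *$2^{k^{O(1)}}$, in all cases.*

*Proof.* Let $\delta=\varepsilon/5$. There are at most $(k+1)^{|V|}$ possible records. So the empirical distribution $\hat P$ of $O(k^{|V|}/\delta^2)$ records satisfies $\|\hat P-P\|\le\delta$ with probability at least $2/3$. It suffices to compute a number $\rho$ with

$$d(\hat P)-2\delta\le\rho\le2d(\hat P)\tag{5}$$

and to reject when $\rho>2\delta$.

Suppose that $Z_m=\emptyset$, and write $\hat P_z$ for $\hat P(\cdot\mid z)$. Then

$$d(\hat P)\le\sum_z\hat P(z)\,d(\hat P_z)\le2d(\hat P).$$

For the first inequality, combine closest null distributions in the separate strata. For the second, take a null distribution closest to $\hat P$ and replace its marginal on $Z$ by that of $\hat P$. This moves it by at most $d(\hat P)$. By Lemma 2, with $X$ and $Y$ exchanged if necessary, $\rho=\sum_z\hat P(z)\rho_t(\hat P_z)$ satisfies (5). This proves parts 1 and 2.

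For part 3, the factors in (2) have $k^{O(1)}$ entries. Searching a grid of mesh $\delta/k^{O(1)}$ finds a value in $[d(\hat P),d(\hat P)+\delta]$. Subtracting $\delta$ gives (5). □

## 4 An Impediment to Testing Marginal Independence

With two loose variables on a side, one record may display only the first and another only the second. The nesting used in Lemma 2 then fails. The following example shows what can be hidden when this happens on both sides.

**Example 1.** *Let $F_1,F_2$ be bipartite graphs on the same vertex sets. Let $X_1,Y_1$ be independent uniform vertices from the two sides, and let $X_2,Y_2$ be their images under two permutations. Suppose that $(X_1,Y_1)$ is displayed whenever it is an edge of $F_1$, that $(X_2,Y_2)$ is displayed whenever it is an edge of $F_2$, and that no record displays both pairs. Then the permutations must place the graphs so that no edges overlap. These records reveal the graphs but not the permutations.*

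Two obstacles separate this example from a lower bound. First, the entire manifest distribution must be computable without knowing the permutations. Second, a null distribution need not use permutations or uniform marginals at all. The construction below overcomes both.

### 4.1 The construction

We first treat the statement

$$S_4:\quad(X_1,X_2)\perp\!\!\!\perp(Y_1,Y_2),$$

with all four variables partially observed. Write $X=(X_1,X_2)$ and $Y=(Y_1,Y_2)$. Fix a rational $\eta\in(0,1)$ and put $\bar\eta=1-\eta$. Take a sparse formula with $m$ clauses and an integer $s\ge1$, and let

$$B=10s+\lceil3m/s\rceil.$$

**Blocks.** An *incidence* is a pair $(c,v)$ in which letter $v$ occurs in clause $c$. We distribute the clauses into $B$ blocks and the letters into $B$ blocks, each of size at most $s$, so that *a clause block and a letter block share at most one incidence*.

This can be done greedily. Place the letters first, keeping letters of a common clause apart. At each step at most 6 blocks are forbidden and at most $3m/s$ are full. Then place the clauses. The letter blocks that meet a given clause have at most $9s$ incidences in total. So at most $9s$ clause blocks are forbidden, and at most $m/s$ are full. In both cases a block is available.

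**Values.** Define the sets of *live* values

$$\mathcal A=[B]\times\mathbb Z_3^s,\qquad\mathcal B=[B]\times\mathbb Z_2^s.$$

In $(i,\alpha)\in\mathcal A$, each clause $c$ of block $i$ has its own coordinate $\alpha_c$. In $(j,\beta)\in\mathcal B$, each letter $v$ of block $j$ has its own coordinate $\beta_v$.

Let $\mathcal H$ be a family of at most $2B$ functions $h:[B]\to\{1,2\}$ whose values, for uniform $h$, are uniform and pairwise independent. The parities of subsets of the binary digits of $i\in\{1,\dots,B\}$ give such a family. Its members are called *probes*.

The alphabet of $X_1$ and $X_2$ is $\mathcal A\cup\mathcal H$, and that of $Y_1$ and $Y_2$ is $\mathcal B\cup\mathcal H$. Thus $k\le B(3^s+2)$.

**Two graphs.** List the literals of each clause $c$ as $c[0],c[1],c[2]$, with repetitions if necessary. Define $F_1,F_2\subseteq\mathcal A\times\mathcal B$ as follows. A pair $((i,\alpha),(j,\beta))$ is in neither graph unless blocks $i$ and $j$ share an incidence $(c,v)$. In that case:

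- it is in $F_1$ if $\alpha_c=0$ and $\beta_v=0$;
- it is in $F_2$ if $c[\alpha_c]$ is a literal on $v$ that is false when $v=\beta_v$.

For $a\in\mathcal A$, let $\sigma_l(a)$ be the fraction of $b\in\mathcal B$ with $(a,b)\in F_l$. Then $\sigma_1(a)\le3s/(2B)$. If the block of $a$ contains $m_i$ clauses, each of them points to one literal, so

$$\sigma_2(a)=m_i/(2B).$$

In particular, *$\sigma_2(a)$ depends only on the block of $a$*, and $\sigma_1(a)+\sigma_2(a)<1$.

**The manifest distribution.** Table 2 defines $P$. It can be computed from the formula in time polynomial in $k$. Incomplete records have probability less than $2\eta$.

| Type | Displayed values | Probability of each record |
|---|---|---|
| 1 | $X_1=X_2=h$ and $Y_1=Y_2=h'$ | $\bar\eta^2/\lvert\mathcal H\rvert^2$ |
| 2 | $Y_1=Y_2=h$ and $X_{h(i)}=(i,\alpha)$ | $\eta\bar\eta/(\lvert\mathcal A\rvert\lvert\mathcal H\rvert)$ |
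| 3 | $X_1=X_2=h$ and $Y_{h(j)}=(j,\beta)$ | $\eta\bar\eta/(\lvert\mathcal B\rvert\lvert\mathcal H\rvert)$ |
| 4 | $X_l=a$ and $Y_l=b$, where $l\in\{1,2\}$ and $(a,b)\in F_l$ | $\eta^2/(\lvert\mathcal A\rvert\lvert\mathcal B\rvert)$ |
| 5 | $X_1=a\in\mathcal A$ | $\eta^2(1-\sigma_1(a)-\sigma_2(a))/\lvert\mathcal A\rvert$ |

*Table 2: The distribution $P$. Variables that are not listed are hidden.*

### 4.2 Analysis

**Lemma 3.** *If the formula is satisfiable, then $d(P)=0$.*

*Proof.* Let $g$ be a satisfying assignment. For each clause $c$, choose $f_c\in\mathbb Z_3$ such that $c[f_c]$ is true.

With probability $\bar\eta$, let $X_1=X_2$ be a uniform probe. Otherwise let $X_1=(i,\alpha)$ be uniform on $\mathcal A$, and obtain $X_2$ by adding $f_c$ to $\alpha_c$ for every clause $c$ of block $i$. Generate $Y$ independently in the same way, using $\mathcal B$ and the shifts $g_v$.

If either side is a probe, display the values prescribed by types 1–3. Each shift permutes its block, so these records have the probabilities in Table 2.

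If both sides are live, the events $(X_1,Y_1)\in F_1$ and $(X_2,Y_2)\in F_2$ are disjoint. Indeed, they concern the same incidence $(c,v)$. The first makes the relevant coordinates of $X_2$ and $Y_2$ equal to $f_c$ and $g_v$. The second would then say that $c[f_c]$ is false under $g$.

Display $(X_l,Y_l)$ if it lies in $F_l$, which gives type 4. If neither event occurs, display $X_1$ alone. Since $\sigma_2(X_2)=\sigma_2(X_1)$, this gives type 5. □

**Lemma 4.** *There is a constant $C$, depending only on $\eta$, such that some assignment violates at most $C\,d(P)B^2$ clauses.*

*Proof.* Let $Q$ be null with $\|P-Q^*\|=\varepsilon=d(P)$. Implied constants depend only on $\eta$. We repeatedly use one observation: if records of total probability $w$ under $P$ each force an event $E$, then $Q(E)\ge w-\varepsilon$. For $H\subseteq\mathcal H$, we write $X\in H$ to mean $X_1=X_2\in H$, and likewise for $Y$.

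*Step 1: the probes are nearly uniform.* Every record in Table 2 decides whether $X\in\mathcal H$. Every record also decides the event $\{X\in H,\ Y\in H'\}$, because types 2–5 display a live value. By independence,

$$Q(X\in\mathcal H)=\bar\eta+O(\varepsilon),\qquad Q(X\in H)\,Q(Y\in H')=\bar\eta^2\frac{|H||H'|}{|\mathcal H|^2}+O(\varepsilon).$$

Taking first $H=\mathcal H$ and then $H'=\mathcal H$ shows that, for every $H$,

$$Q(Y\in H)=\bar\eta\frac{|H|}{|\mathcal H|}+O(\varepsilon),\qquad Q(X\in H)=\bar\eta\frac{|H|}{|\mathcal H|}+O(\varepsilon).\tag{6}$$

Steps 2 and 3 are written for $X$. They apply equally to $Y$, with type 3 in place of type 2.

*Step 2: the live values are nearly uniform.* Let $A\subseteq\mathcal A$ and $l\in\{1,2\}$. Consider the event that $X_l=(i,\alpha)\in A$ and $Y$ is a probe $h$ with $h(i)=l$. It is forced by type 2 records of total probability $\eta\bar\eta|A|/(2|\mathcal A|)$. By independence and (6), its probability is $Q(X_l\in A)\,\bar\eta/2+O(\varepsilon)$. Hence

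$$Q(X_l\in A)\ge\eta|A|/|\mathcal A|-O(\varepsilon).$$

The same bound holds for $\mathcal A\setminus A$, while $Q(X_l\in\mathcal A)\le Q(X\notin\mathcal H)=\eta+O(\varepsilon)$. Therefore, uniformly in $A$,

$$Q(X_l\in A)=\eta|A|/|\mathcal A|+O(\varepsilon).\tag{7}$$

The probability that $X_1$ is live and $X_2$ is not is at most $Q(X\notin\mathcal H)-Q(X_2\in\mathcal A)=O(\varepsilon)$.

*Step 3: the two coordinates use the same block.* Let $E$ be the event that $X_1,X_2$ are live, in blocks $i_1,i_2$, and that $Y$ is a probe $h$ with $h(i_1)=2$ and $h(i_2)=1$.

Records of types 1 and 2 have total probability $\bar\eta$. Each of them forces $Y\in\mathcal H$ and excludes $E$. So

$$Q(E)\le Q(Y\in\mathcal H)-\bar\eta+\varepsilon=O(\varepsilon).$$

Whenever $i_1\ne i_2$, a quarter of the probes meet the condition in $E$. By independence and (6), the probability that $X_1,X_2$ are live in different blocks is therefore $O(\varepsilon)$.

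Call $X$ *aligned* if its coordinates are live and in the same block. Define the deficit of block $i$ by

$$e_i=\sum_\alpha\Big(\frac{\eta}{|\mathcal A|}-Q\big(X\text{ aligned},\ X_1=(i,\alpha)\big)\Big)_+.$$

Apply (7) to the set of values with a positive summand. Since $X_1$ is live without $X$ being aligned only with probability $O(\varepsilon)$, we get $\sum_ie_i=O(\varepsilon)$.

Call a block *bad* if $e_i>\eta/(6B)$, and *good* otherwise. Define bad letter blocks in the same way from $Y$. There are $O(\varepsilon B)$ bad blocks.

*Step 4: the graphs barely overlap.* Let $E_l$ be the event $(X_l,Y_l)\in F_l$. By (7), the distributions of $X_l$ and $Y_l$, restricted to live values, are within $O(\varepsilon)$ in $\ell_1$ of $\eta$ times the uniform distributions. Independence gives

$$Q(E_l)=\eta^2\frac{|F_l|}{|\mathcal A||\mathcal B|}+O(\varepsilon).$$

Type 4 records force $E_1\cup E_2$, and their total probability is $\eta^2(|F_1|+|F_2|)/(|\mathcal A||\mathcal B|)$. Therefore

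$$Q(E_1\cap E_2)=O(\varepsilon).\tag{8}$$

*Step 5: reading off an assignment.* Let $c$ be a clause in a good block. With probability at least $\eta/(3B)-\eta/(6B)$, $X$ is aligned in that block and $X_1$ has 0 in coordinate $c$. So for some $f_c\in\mathbb Z_3$, the event $G_c$ that this happens and $X_2$ has $f_c$ in coordinate $c$ has probability at least $\eta/(18B)$.

Likewise, each letter $v$ in a good block has a value $g_v\in\mathbb Z_2$ for which the corresponding event $G_v$ about $Y$ has probability at least $\eta/(6B)$. Extend $g$ arbitrarily to the other letters.

Suppose that $g$ violates $c$, and that $c$ and all its letters lie in good blocks. Let $v$ be the letter of $c[f_c]$. Then

$$G_c\cap G_v\subseteq E_1\cap E_2,\qquad Q(G_c\cap G_v)\ge\frac{\eta^2}{108B^2}.$$

Different clauses give different pairs of blocks, and hence disjoint events. By (8), there are $O(\varepsilon B^2)$ such clauses.

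Every other violated clause lies in a bad block or has a letter in one. There are $O(\varepsilon Bs)=O(\varepsilon B^2)$ of those. □

**Theorem 2.** *Suppose that $Z_m=\emptyset$ and that $X$ and $Y$ each contain at least two loose variables. Fix $\pi>0$, and consider tests that need only work on $\pi$-mild distributions.*

1. *Under Gap-ETH, there are $\varepsilon,c>0$ such that no $\varepsilon$-test of $S$ runs in time $O(k^{c\log k})$.*
2. *Under ETH, there is $\varepsilon>0$ such that no $\varepsilon$-test of $S$ runs in time $k^{O((\log k)^{1-\kappa})}$ for any $\kappa\in(0,1]$.*

*Proof.* Apply the construction to two loose variables from each side, with $2\eta<\pi$. Make all other substantive variables constant and always displayed.

The mechanisms of the four chosen variables do not occur in $S$. So every other member of $S$ is constant, and Lemma 3 still holds. Lemma 4 also holds: condition a closest null distribution on the constant value of $Z$, as in Section 3.1, and marginalize to the four variables and their mechanisms.

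Take $s=\lceil\sqrt m\rceil$. Then $B^2=O(m)$ and $k=2^{O(\sqrt m)}$. Choose a constant $\varepsilon>0$ such that $C\varepsilon B^2<\gamma m$ for all $m$. Satisfiable instances of $\mathrm{Gap}(\gamma)$ have $d(P)=0$, and the other instances have $d(P)>\varepsilon$.

Running a test on simulated records from $P$ therefore solves $\mathrm{Gap}(\gamma)$. The two running times become $2^{O(cm)+O(\sqrt m)}$ and $2^{O(m^{1-\kappa/2})}$. These contradict Lemma 1, the first when $c$ is small enough. □

## 5 An Impediment to Conditioning on a Partially Observed Variable

When a conditioning variable is hidden, CI requires the table of the other two variables to be a sum of a limited number of nonnegative rank-one matrices. The next lemma turns an approximate sum of this kind into a combinatorial cover. A *rectangle* of a 0/1 matrix is a submatrix consisting of ones, and $\|\cdot\|_1$ is the entrywise norm.

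**Lemma 5.** *Let $M$ be a 0/1 matrix with $L$ ones, at most $\Delta$ in any row or column. Let $M'$ be a sum of at most $K'$ nonnegative rank-one matrices, with $\|M-M'\|_1\le\theta L$ and $\theta\le1$. Then the ones of $M$ can be covered by at most $K'+(3\Delta+1)\sqrt\theta\,L$ rectangles.*

*Proof.* Write $M'=\sum_zw_z\,p_zq_z^{\top}$ with probability vectors $p_z,q_z$. Let $\theta_z$ be the probability that $p_z\otimes q_z$ gives to the zeros of $M$. The set

$$\{x:p_z(x)>\sqrt{\theta_z}\}\times\{y:q_z(y)>\sqrt{\theta_z}\}$$

is a rectangle, because each of its cells has probability greater than $\theta_z$. Since a row or column has at most $\Delta$ ones, the ones outside this rectangle have probability at most $2\Delta\sqrt{\theta_z}$.

We have $\sum_zw_z\le2L$ and $\sum_zw_z\theta_z\le\theta L$. By Cauchy–Schwarz, the mass of $M'$ on the ones left uncovered by all these rectangles is at most

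$$2\Delta\sum_zw_z\sqrt{\theta_z}\le3\Delta\sqrt\theta\,L.$$

The number of uncovered ones exceeds this mass by at most $\theta L$. Cover them individually. □

**Theorem 3.** *Suppose that $Z_m\ne\emptyset$ and that $X$ and $Y$ each contain a substantive variable. Fix $\pi>0$, and consider tests that need only work on $\pi$-mild distributions.*

1. *Under Gap-ETH, there are $\varepsilon,c>0$ such that no $\varepsilon$-test of $S$ runs in time $O(2^{ck})$.*
2. *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is $\varepsilon>0$ such that no $\varepsilon$-test of $S$ runs in polynomial time.*

*Proof.* Take a sparse formula with $n$ letters and $m$ clauses. Form a graph whose vertices are the letters and the clauses. Join each clause to its letters, and join two clauses if they share a literal. All degrees are at most 9.

*The matrix.* The rows and columns of $M$ are indexed by the vertices, together with four new indices $e_0,\dots,e_3$ for each ordered pair $e=(u,u')$ of adjacent vertices. All diagonal entries are 1. For each $e$, the submatrix on rows $u,e_0,\dots,e_3$ and columns $u',e_0,\dots,e_3$ is the gadget of Shitov (2017):

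$$\begin{pmatrix}1&1&1&1&1\\1&1&1&0&0\\0&0&1&1&0\\0&0&0&1&1\\0&1&0&0&1\end{pmatrix}.$$

All other entries are 0. There are $L=O(m)$ ones, and at most 46 in any row or column. Let $K$ be $n$ plus four times the number of ordered pairs $e$.

*A satisfying assignment gives a partition into $K$ rectangles.* Assign each clause to a letter that satisfies it. A letter and its assigned clauses form a clique, whose rows and columns give a rectangle. These $n$ disjoint rectangles cover the diagonal cells of all vertices and the upper left corners of some gadgets.

In each gadget, start with the four rectangles formed by the ones of rows $e_0,\dots,e_3$. Adding row $u$ to the first and third partitions all the ones of the gadget. Adding it to the second and fourth partitions all except the corner. Use whichever choice is needed.

*A cover by at most $K+D$ rectangles gives an assignment violating at most $10D$ clauses.* Distinct diagonal cells $(a,a)$ and $(b,b)$ can share a rectangle only if $M_{ab}=M_{ba}=1$. This happens only for adjacent vertices. So we may select $K$ distinct rectangles of the cover, one for the diagonal cell of each letter and each new index.

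The rectangles selected for new indices contain no other diagonal cell. Each unselected rectangle contains at most 10 diagonal cells. So all but at most $10D$ clauses have their diagonal cell in the rectangle selected for some letter $v$.

The clauses in the rectangle of $v$ all contain $v$, and any two of them share a literal. By sparsity that literal is on $v$. Hence one value of $v$ satisfies them all.

*The manifest distribution.* Choose substantive variables $X_1\in X$, $Y_1\in Y$ and $Z_1\in Z_m$. Let $X_1$ and $Y_1$ range over the indices of $M$ and an extra value 0. Let $Z_1$ range over $\{0,\dots,K\}$. Thus $k=O(m)$. Make all other substantive variables constant and always displayed.

Fix a rational $\eta$ with $0<\eta<\min(\pi,1)$. Let $P$ give probability $1-\eta$ to the complete record $\omega_0=(0,0,0)$. Let it give probability $\eta M_{xy}/L$ to the record $\omega_{xy}=(x,y,?)$, for $x,y\neq0$.

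If the formula is satisfiable, fill in $Z_1$ with the index of the rectangle containing $(x,y)$. Given $Z_1$, the variables $X_1$ and $Y_1$ are independent, and all other variables, including the mechanisms, are constant. Hence $d(P)=0$.

Conversely, let $Q$ be null with $\|P-Q^*\|\le\varepsilon\le\eta/2$. Let $F$ be the event that the members of $Z\setminus\{Z_1\}$ take the values displayed by the records $\omega_{xy}$. For $x,y\ne0$, put

$$\mu_{xy}=Q(X_1=x,\ Y_1=y,\ F).$$

By $S$, the matrix $\mu$ is a sum of at most $K+1$ nonnegative rank-one matrices. Also $\mu_{xy}\ge Q^*(\omega_{xy})$ and $\sum\mu_{xy}\le1-Q^*(\omega_0)$. So the total excess $\sum(\mu_{xy}-Q^*(\omega_{xy}))$ is at most the mass that $Q^*$ gives to records other than $\omega_0$ and the $\omega_{xy}$. As $P$ vanishes on those records,

$$\|\mu-\eta M/L\|_1\le\sum_\omega|Q^*(\omega)-P(\omega)|\le2\varepsilon.$$

Apply Lemma 5 with $M'=L\mu/\eta$ and $\theta=2\varepsilon/\eta$. We obtain an assignment that violates at most $10+O(m\sqrt{\varepsilon/\eta})$ clauses. For a small constant $\varepsilon$ and large $m$, this is less than $\gamma m$. An $\varepsilon$-test therefore solves $\mathrm{Gap}(\gamma)$, and Lemma 1 gives both claims. □

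## 6 The Classification and Its Consequences

**Theorem 4.** *Assume Gap-ETH, and let $X$ and $Y$ each contain a substantive variable. For every sufficiently small fixed $\varepsilon>0$, the time needed for an $\varepsilon$-test of $X\perp\!\!\!\perp Y\mid Z$ is*

1. *$k^{O(1)}$, if $Z_m=\emptyset$ and $X$ or $Y$ contains at most one loose variable;*
2. *$k^{\Theta(\log k)}$, if $Z_m=\emptyset$ and each contains at least two;*
3. *between $2^{\Omega(k)}$ and $2^{k^{O(1)}}$, if $Z_m\ne\emptyset$.*

*The lower bounds are meant in the sense of Theorems 2 and 3.*

*Proof.* Combine Theorems 1–3. An $\varepsilon$-test is also a test at every larger tolerance, so the lower bounds persist as $\varepsilon$ decreases. □

**Example 2.** *Let all variables be partially observed. The statement $S_4$ falls in case 2. Conditioning it on a single mechanism, as in $(X_1,X_2)\perp\!\!\!\perp(Y_1,Y_2)\mid R_{x_1}$, moves it to case 1.*

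**Example 3.** *The statement $X_1\perp\!\!\!\perp Y_1\mid Z_1,R_{x_1},R_{y_1},R_{z_1}$ is directly testable by Corollary 1 of Mohan & Pearl (2014), yet it falls in case 3. The direct test examines the complete cases. When the alphabet of $Z_1$ is known, the records that hide $Z_1$ carry further implications, and these are the hard ones.*

The results also apply to a single missingness graph without latent variables. Let $G$ have the edges $X_1\to X_2$ and $Y_1\to Y_2$, an edge from each of these four variables to each of the four mechanisms, and a complete acyclic graph on the mechanisms. A distribution factorizes according to $G$ exactly when it satisfies $S_4$. So, under Gap-ETH, testing the fit of this one graph at a small fixed tolerance takes time $k^{\Theta(\log k)}$. Exact compatibility is hard under a weaker assumption.

**Corollary 1.** *It is NP-hard to decide whether a rational manifest distribution, given as a table and strictly positive over complete cases, is compatible with $G$.*

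*Proof.* Use Section 4.1 with $s=1$ and $\eta=1/2$, so that $k=O(m)$. By Lemmas 3 and 4, $d(P)=0$ for a satisfiable formula and $d(P)\ge1/(CB^2)$ otherwise. We may take $C$ to be a positive integer.

Let $\theta=1/(4CB^2)$. Mix $P$, the uniform distribution on complete records, and the entirely hidden record, with weights $(1-\theta)^2$, $\theta^2$ and $2\theta(1-\theta)$. The mixture is within $2\theta$ of $P$, so it is incompatible if the formula is unsatisfiable.

If the formula is satisfiable, start from the distribution of Lemma 3. Independently replace each of $X$ and $Y$ by a uniform value with probability $\theta$. Display everything if both were replaced, nothing if exactly one was, and the original record otherwise. This preserves $S_4$ and produces the mixture. □

Unless P = NP, then, the inequalities of Mohan & Pearl (2014, Theorem 3) have no extension to $S_4$ that is necessary, sufficient and checkable in polynomial time.

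## 7 Conclusions

With complete categorical data, any fixed CI can be tested at a fixed tolerance in polynomial time. With missing data, polynomially many records still suffice, but under Gap-ETH the computation falls into one of three regimes. The regime is read from the positions of the partially observed variables and their mechanisms. Both lower bounds hold for strictly positive distributions with an arbitrarily small fixed fraction of incomplete records, at a tolerance that depends on that fraction.

These are worst-case results for growing, known alphabets, and further assumptions on the missingness process may remove the difficulty. One family of statements remains unclassified: those that condition on a partially observed variable and have a side consisting only of mechanisms. We have also not determined the best dependence on $\varepsilon$ in Theorem 1.
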